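\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\conv}{\mathop{\bf conv}}
\newcommand{\cl}{\mathop{\bf cl}}
\newcommand{\eg}{{\it e.g.}}

\title{Almost Integral Network Flows by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
    In this paper, we give a short proof of a theorem of Diamandis and Angeris:
    the convex relaxation of the network flow problem with fixed fees has almost
    integral solutions. The original argument computes a convex hull for each
    edge and then applies the Shapley--Folkman lemma. We need neither step. The
    relaxed constraint on an edge is a truncated cone, so any linear dependence
    among the flows on the fractional edges gives a rescaling that makes one of
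    them integral at no cost. For a network with $n$ nodes, this argument also
    lowers the bound on the number of fractional edges from $n+1$ to $n$, which
    is best possible, and covers a boundary case that the original proof misses.
\end{abstract}

\section{Introduction}
Many networks charge a fixed fee for the use of an edge, however little flow the
edge carries. Such problems are classical when the edges are linear (see,
\eg,~\cite{Bal61, HD68}), and nonlinear versions arise when routing trades
through markets with transaction fees (see, \eg,~\cite{ELS26}). Diamandis and
Angeris~\cite{DA24} add fixed fees to the convex flow problem of~\cite{DAE24}.
The resulting problem is NP-hard, but it has a natural convex relaxation, of the
kind known as a perspective relaxation~\cite{FG06, GL10}. Their main
result~\cite[\S5.4]{DA24} is that, on a network with $n$ nodes, any solution of
the relaxation can be traded for one with at most $n+1$ fractional edges. As a
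consequence, the two optimal values differ by at most $n+1$ times the largest
fee, however many edges there are.

Their proof identifies the relaxed constraint on each edge with the convex hull
of the original one, and then applies the Shapley--Folkman lemma~\cite{Sta69},
in the manner of Aubin and Ekeland~\cite{AE76}. The shortest proof of that lemma
known to us is Zhou's~\cite{Zho93}, which reduces it to Carath\'eodory's theorem
for cones in a larger space. (See~\cite[Lemmas 6 and 7]{Kom26} for a recent
account.) The closest general result is due to Udell and Boyd~\cite{UB16}, who
remove the `$+1$' from the Aubin--Ekeland bound using convex envelopes, duality,
and a dimension count on faces. They assume compact domains, while the sets of
allowable flows in~\cite{DA24} are unbounded.

We prove the theorem directly, with $n$ in place of $n+1$. The observation is
that the flow on an edge never has to be decomposed, or even to change
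direction: it is enough to multiply the flow and the fee on each edge by a
common nonnegative number. We find these numbers by a classical device, moving
along a linear dependence until a constraint becomes tight. This is the usual
way to prove Carath\'eodory's theorem and the existence of basic solutions of
linear programs. Fixing normalized variables and varying only their weights is
also a known idea (see, \eg,~\cite[Proposition 1]{KU16}). Our contribution is to
show that this one step, applied to the edges themselves, makes the rest of the
machinery unnecessary.

\paragraph{Outline.}
We state the problem and the theorem in section~\ref{sec:problem}.
Section~\ref{sec:proof} contains the entire proof. In
section~\ref{sec:discussion}, we compare it with the earlier one and show that
the constant cannot be improved.

\section{Problem set up}\label{sec:problem}
This section recalls the setting of~\cite[\S5.4]{DA24} and states the result.

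\subsection{Problem definition}
The network has $n$ nodes and $m$ edges. Edge $i$ has a closed convex set of
\emph{allowable flows} $T_i \subseteq \reals^{n_i}$ with $0 \in T_i$, a matrix
$A_i \in \reals^{n \times n_i}$, and a fee $q_i \ge 0$. Given a utility function
$U: \reals^n \to \reals \cup \{\pm\infty\}$, the \emph{fixed fee problem} is
\begin{equation}\label{eq:fees}
    \begin{aligned}
        & \text{maximize} && U(y) + q^T\lambda\\
        & \text{subject to} && {\textstyle y = \sum_{i=1}^m A_ix_i}\\
        &&& (x_i, \lambda_i) \in Q_i, \quad i=1, \dots, m,
    \end{aligned}
\end{equation}
where $Q_i = \{0\} \cup (T_i \times \{-1\})$. In other words, an edge is either
unused, or it carries an allowable flow and its fee is paid in full. We call $y$
the \emph{net flow} and $-q^T\lambda$ the \emph{total fee}.

As in the original theorem, there are no edge utilities. In~\cite{DA24}, the
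function $U$ is also concave and nondecreasing, the $T_i$ are downward closed,
and the $A_i$ are selector matrices. We will not need these assumptions.

\paragraph{Convex relaxation.}
The \emph{flow cone} of edge $i$ is
\[
    K_i = \cl\{s(z, -1) \mid z \in T_i, ~ s > 0\}.
\]
Directly from this definition, $K_i$ contains $Q_i$, is closed under nonnegative
scaling, and contains only points whose last entry is nonpositive. The
\emph{relaxation} of~\eqref{eq:fees} is
\begin{equation}\label{eq:relaxation}
    \begin{aligned}
        & \text{maximize} && U(y) + q^T\lambda\\
        & \text{subject to} && {\textstyle y = \sum_{i=1}^m A_ix_i}\\
        &&& (x_i, \lambda_i) \in K_i, ~~ \lambda_i \ge -1, \quad i=1, \dots, m.
    \end{aligned}
\end{equation}
At a feasible point of the relaxation, we say that edge $i$ is \emph{integral}
if $(x_i, \lambda_i) \in Q_i$ and \emph{fractional} otherwise. We write
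$p^\star$ and $p^0$ for the optimal values of~\eqref{eq:fees}
and~\eqref{eq:relaxation}, respectively. Neither is assumed to be attained.

\subsection{Main result}
Let $\Delta$ be the sum of the $n$ largest fees, or of all the fees if $m < n$.

\paragraph{Theorem.}
{\itshape For every feasible point of the relaxation~\eqref{eq:relaxation},
there is a feasible point with the same net flow, no larger total fee, and at
most $n$ fractional edges. Setting $\lambda_i = -1$ on these edges gives a
feasible point of~\eqref{eq:fees}, and
\begin{equation}\label{eq:gap}
    p^0 - \Delta \le p^\star \le p^0.
\end{equation}}%
Since $\Delta \le n \max_i q_i$, this implies the bound
$p^0 - (n+1)\max_i q_i \le p^\star \le p^0$ of~\cite{DA24}.

\section{Tightness of the relaxation}\label{sec:proof}
We now prove the theorem. We first check that any edge can be rounded, then
rescale so that few edges need to be, and finally add up the cost.

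\paragraph{Rounding.}
A relaxed flow is always an allowable flow:
\begin{equation}\label{eq:rounding}
    (x_i, \lambda_i) \in K_i ~~\text{and}~~ \lambda_i \ge -1
    \quad \text{imply} \quad x_i \in T_i.
\end{equation}
To see this, let $s_k(z_k, -1) \to (x_i, \lambda_i)$ with $z_k \in T_i$ and
$s_k > 0$. The points $s_kz_k/\max\{1, s_k\}$ lie between $0$ and $z_k$, and so
in the closed set $T_i$. They converge to $x_i$ because
$s_k \to -\lambda_i \le 1$.

\paragraph{Rescaling.}
Among the feasible points of the relaxation with the given net flow and at most
the given total fee, choose one, $(y, x, \lambda)$, with the fewest fractional
edges. Let $F$ be the set of these edges, and suppose that $|F| > n$. Any $n+1$
vectors in $\reals^n$ are linearly dependent, so there are numbers $d_i$, not
all zero, with
\[
    \sum_{i \in F} d_iA_ix_i = 0.
\]
Multiply $(x_i, \lambda_i)$ by $1 + td_i$ for each $i \in F$, and leave the
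other edges alone. The net flow does not change. Since $K_i$ is a cone, the new
point is feasible whenever
\begin{equation}\label{eq:interval}
    1 + td_i \ge 0 \quad \text{and} \quad (1 + td_i)\lambda_i \ge -1
    \quad \text{for all } i \in F.
\end{equation}
These inequalities define a closed interval of values of $t$, which contains $0$
and, as $d \ne 0$, is not all of $\reals$. The total fee is affine in $t$ and
nonnegative on this interval, so it attains its minimum there at a finite
endpoint. At that endpoint, one of the inequalities~\eqref{eq:interval} is
tight. The rescaled pair on the corresponding edge is then either $0$ or has
last entry $-1$, so it lies in $Q_i$ by~\eqref{eq:rounding}. We have removed a
fractional edge without raising the total fee, contrary to our choice.
Therefore $|F| \le n$.

\paragraph{Bounding the gap.}
Set $\lambda_i^0 = -1$ for $i \in F$ and $\lambda_i^0 = \lambda_i$ otherwise.
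By~\eqref{eq:rounding}, the point $(y, x, \lambda^0)$ is feasible
for~\eqref{eq:fees}, so
\begin{equation}\label{eq:cost}
    p^\star \ge U(y) + q^T\lambda - \sum_{i \in F} q_i(1 + \lambda_i)
    \ge U(y) + q^T\lambda - \Delta.
\end{equation}
Here, $U(y) + q^T\lambda$ is at least the objective value of the point we were
given. That point was arbitrary, so $p^\star \ge p^0 - \Delta$. Finally,
$p^\star \le p^0$ because every feasible point of~\eqref{eq:fees} is feasible
for~\eqref{eq:relaxation}. This completes the proof.

\section{Discussion}\label{sec:discussion}
Nothing in this section is needed for the proof above.

\subsection{Comparison with the original argument}

\paragraph{Recovering the original statement.}
Suppose that we start from a solution of the relaxation, with $p^0$ finite. By
optimality, the total fee cannot drop. The point $(y, x, \lambda)$ found above
is therefore a solution with the same net flow, the same total fee, and at least
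$m-n$ integral edges. The first inequality in~\eqref{eq:cost} then gives the
remaining bound of~\cite[\S5.4]{DA24},
\[
    p^0 + q^T(\lambda^0 - \lambda) \le p^\star \le p^0.
\]
We can also keep the total fee exactly fixed from any feasible starting point,
optimal or not. To do so, choose among the points with exactly the given net
flow and total fee, and take a dependence among the vectors
$(A_ix_i, q_i\lambda_i) \in \reals^{n+1}$. The total fee is then constant in
$t$, and the same argument leaves at most $n+1$ fractional edges.

\paragraph{What is removed.}
Written out in full, with Zhou's proof of the Shapley--Folkman lemma, the
earlier argument has four parts:
\begin{enumerate}
    \item The flow cone is downward closed, which permits
    rounding~\cite[appendix A]{DA24}.
    \item The relaxed constraint set of edge $i$ is identified with
    $\conv(Q_i)$~\cite[\S5.2]{DA24}.
    \item The sets $Q_i$ are mapped to $\reals^{n+1}$ and lifted to
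    $\reals^{n+1+m}$. The solution is written as a nonnegative combination of at
    most $n+1+m$ lifted points, and a count shows that most edges contribute
    only one of them.
    \item Such a short combination exists by Carath\'eodory's theorem for cones,
    which is proved by moving along a linear dependence.
\end{enumerate}
Our proof has no counterpart to the second and third parts. Of the first, it
keeps only the consequence~\eqref{eq:rounding}, which is the `dominating points'
property of~\cite{DA24}, with a shorter proof. The rescaling step is the
argument of the fourth part, with one more inequality per edge and with the fee
deciding the direction. Something like this step should be expected in any
proof, since the bound of~\cite{DA24} itself implies Carath\'eodory's theorem
for cones; see appendix~\ref{app:caratheodory}.

\paragraph{A boundary case.}
The identification in the second part holds only after taking the closure of
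$\conv(Q_i)$. The origin is the only point of $\conv(Q_i)$ with $\lambda_i = 0$,
while $K_i$ may have many others, and these can matter. For example, take two
nodes joined by one lossless edge of unlimited capacity, with
\[
    T_1 = \{z \in \reals^2 \mid z_1 \le 0, ~ z_1 + z_2 \le 0\}, \qquad
    A_1 = I, \qquad q_1 = 1, \qquad U(y) = \min\{y_2, 1\}.
\]
Then $K_1 = T_1 \times (-\infty, 0]$, and every solution of the relaxation has
$\lambda_1 = 0$ and $x_1 \ne 0$. No solution lies in $\conv(Q_1)$, so the
Shapley--Folkman argument needs a further step here. (For the bound on the
optimal value, it is enough to decrease $\lambda_i$ slightly and take a limit.)
The rescaling argument never divides by $\lambda_i$, and treats these edges like
any others.

\subsection{Further properties}

\paragraph{Sharpness.}
Neither $n$ nor $\Delta$ can be lowered in general, as shown by an example
similar to~\cite[Example 1]{UB16}. Take $m = n$ edges with positive fees, where
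$A_i$ is the $i$th unit basis vector and $T_i = (-\infty, 1]$. Fix
$0 < \varepsilon < 1$, and let $U(y) = 0$ if $y \ge \varepsilon\ones$ and
$U(y) = -\infty$ otherwise. This instance also meets the additional assumptions
of~\cite{DA24}. The relaxed constraints are $x_i \le -\lambda_i$ and
$-1 \le \lambda_i \le 0$, so the only solution of the relaxation has
$(x_i, \lambda_i) = (\varepsilon, -\varepsilon)$ for every $i$, and all $n$
edges are fractional. The fixed fee problem must pay every fee, so
\[
    p^0 - p^\star = (1 - \varepsilon)\Delta,
\]
which approaches $\Delta$ as $\varepsilon \to 0$.

\paragraph{Computation.}
Given any feasible point $(y, x, \lambda)$ of the relaxation, we can find all of
the scale factors at once by solving a linear program in $s \in \reals^m$:
\[
    \begin{aligned}
        & \text{maximize} && {\textstyle \sum_{i=1}^m s_iq_i\lambda_i}\\
        & \text{subject to} && {\textstyle y = \sum_{i=1}^m s_iA_ix_i}\\
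        &&& s_i \ge 0, ~~ s_i\lambda_i \ge -1, \quad i=1, \dots, m.
    \end{aligned}
\]
The feasible set contains $s = \ones$ and lies in the nonnegative orthant, where
the objective is at most $0$, so there is an optimal vertex. At a vertex, at
least $m-n$ of the inequalities are tight, and no two of these belong to the
same edge. The pairs $s_i(x_i, \lambda_i)$ therefore have the properties in the
theorem. This computation needs no access to $U$ or to the sets $T_i$.

\section{Conclusion}
We have shown that the almost integrality of the fixed fee relaxation follows
from two facts: an edge can be rescaled within its flow cone, and $n+1$ vectors
in $\reals^n$ are linearly dependent. The resulting proof uses no convex hulls,
duality, or compactness, and it gives the best possible constant.

\paragraph{Future work.}
The bound is a worst case one. The experiments in~\cite{DA24} find far fewer
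than $n$ fractional edges when the utility is nearly linear, and it would be
interesting to have a bound that reflects the curvature of $U$.

\appendix

\section{Carath\'eodory's theorem from the gap bound}\label{app:caratheodory}
Carath\'eodory's theorem for cones says that, if $w = \sum_{i=1}^m t_iv_i$ with
$v_i \in \reals^r$ and $t_i \ge 0$, then $w$ is a nonnegative combination of at
most $r$ of the $v_i$. We show here that it follows from the bound
$p^\star \ge p^0 - (n+1)\max_i q_i$.

\paragraph{Reduction.}
Set $n = r+1$, write $\hat v = (v, -\ones^Tv)$ for $v \in \reals^r$, and fix
$M > \sum_i t_i$. Take $A_i = I$, $q_i = 1$, and
\[
    T_i = \{z \in \reals^n \mid z \le s\hat v_i ~\text{for some}~ 0 \le s \le M\},
\]
and let $U(y) = 0$ if $y \ge \hat w$ and $U(y) = -\infty$ otherwise. The pairs
$(t_i\hat v_i, -t_i/M)$ are feasible for the relaxation, so $p^0 > -1$, and the
bound gives $p^\star > -(r+3)$. Some feasible point of~\eqref{eq:fees} with
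$y \ge \hat w$ therefore uses a set $S$ of at most $r+2$ edges, which means that
$\hat w \le \sum_{i \in S} s_i\hat v_i$ for some $s_i \ge 0$. The entries on each
side sum to zero, so equality holds, and $w$ is a nonnegative combination of at
most $r+2$ of the $v_i$.

\paragraph{Removing the extra terms.}
Apply this conclusion in $\reals^{3r}$ to $(w, w, w)$ and the vectors
$(v_i, 0, 0)$, $(0, v_i, 0)$, and $(0, 0, v_i)$. At most $3r+2$ of these vectors
are needed, so one of the three blocks uses at most $r$, as claimed.

\end{document}
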